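\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{D^{\pi}_{KL}}
\newcommand{\TV}{D^{\pi}_{TV}}

\title{A short proof of the convergence of alternating projections of Markov chains via pairwise differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Choi, Hird and Wang that alternating projections of a finite reversible Markov chain onto sets of $(\pi,Q)$-self-adjoint transition matrices converge to its information projection onto their intersection. First, by the triangle inequality, each step lowers the sum of the pairwise distances between the edge probabilities by at least twice the length of the step, so the sequence converges. We then identify the limit by noting that each step preserves the cross-entropy against every member of the intersection. The only result quoted is Gibbs' inequality. The same proof covers non-reversible chains and any order in which each projection is used infinitely often. Finally, we deduce a closed form for the limit and an explicit rate of convergence.
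\end{abstract}

\section{Introduction}

Given a transition matrix $P$ with stationary distribution $\pi$ on a finite state space, in this paper we study the effect of repeatedly applying maps of the form
\begin{align}\label{eq:proj}
P \mapsto \overline{P}(Q) := \frac12 (P + QP^*Q),
\end{align}
where $P^*$ is the time-reversal of $P$ and $Q$ is an isometric involution transition matrix. \citet{CHW} proposed these maps as a way to improve mixing. Their main result \citep[Theorem 4.1]{CHW} concerns a reversible $P$ and involutions $Q_0,\ldots,Q_{m-1}$ used in cyclic order. It states that the iterates converge to the Kullback-Leibler (KL) projection $R_\infty$ of $P$ onto the common fixed points of the $m$ maps, and that $R_\infty$ is reversible and has the same trace as $P$.

Our contribution is a simpler proof, which has two parts. In the first, a single use of the triangle inequality shows that the iterates travel a finite total distance, and hence converge to some $R$. In the second, a change of summation variable shows that $\KL(P\|N) - \KL(R\|N)$ is constant as $N$ ranges over the common fixed points, so $R$ is the only minimizer. The existence and uniqueness of $R_\infty$ thus come out of the proof and need no separate argument.

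The paper is arranged as follows. In Section \ref{sec:edge} we fix notation and rewrite \eqref{eq:proj} in terms of edge measures. In Section \ref{sec:main} we state and prove the theorem. These two sections contain the whole proof, and use no result of \citet{CHW}. In Section \ref{sec:cons} we record two by-products, whose routine proofs are deferred to Section \ref{sec:proofs}.

\subsection{Related Work}

The proof in \citet{CHW} adapts the method of \citet{C75}. It establishes Pythagorean identities for two deformed KL divergences (Propositions 2.2 and 2.3 there), transfers them to the ordinary divergence (Proposition 3.1), and telescopes them along the iteration (Propositions 4.1 and 4.2). It then combines Pinsker's inequality with a subsequence argument, and compares each subsequential limit with a minimizer whose existence and uniqueness are obtained separately. None of these steps appears below.

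A second proof can be assembled from the literature. As noted in \citet[Section 4.2]{CHW}, the iterates are also alternating orthogonal projections for the Frobenius inner product, so they converge by the theorem of von Neumann and \citet{H62}. The limit is the average of $P$ over the group generated by the $Q_i$, and \citet{CW25} show that such an average is the KL projection onto the kernels that commute with the group. This route leaves the convergence to Halperin's theorem, whose usual finite-dimensional proof needs an orthogonal decomposition, the equality case of a norm inequality and a compactness argument. It also needs a further step for the non-reversible fixed points of \eqref{eq:proj}, since these do not commute with $Q$. Our proof uses no inner product, group or compactness, and it treats all fixed points at once.

Both of our ingredients have precedents. On edge measures, \eqref{eq:proj} averages disjoint pairs of coordinates, an operation known in distributed computing as a multi-gossip. The potential we use, the sum of all pairwise distances, is an ``indicator'' in the analysis of gossiping by \citet[Section 3.3.1]{LMMAY}, and the idea of bounding its decrease by the size of the step is found there. Up to normalization it is the Gini index, which \citet{Cao} studies under repeated averaging. Our identification of the limit is an instance of the principle that conditional means minimize Bregman divergences \citep{BGW}. For Markov chains, versions of this principle appear in \citet{WW}, \citet{CLW} and \citet[Theorem 3.1]{CW26}. Finally, for orthogonal projections in finite dimension it is known that any order gives convergence \citep{AA} and a trajectory of finite length \citep{GT}. What we add is the short, self-contained derivation of the full theorem.

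\section{Edge measures and the projection onto the set of $(\pi,Q)$-self-adjoint transition matrices}\label{sec:edge}

We keep the notation of \citet{CHW}. Fix a finite set $\mathcal{X}$ and a probability mass $\pi > 0$ on it, and write $\llbracket a,b \rrbracket := \{a,\ldots,b\}$. The $\ell^2(\pi)$-adjoint of a matrix $M$ is given by $\pi(x)M^*(x,y) = \pi(y)M(y,x)$. Let $\mathcal{L}$ be the set of transition matrices on $\mathcal{X}$, and let
\begin{align*}
\mathcal{S}(\pi) &:= \{M \in \mathcal{L};~ \pi M = \pi\}, &
\mathcal{L}(\pi) &:= \{M \in \mathcal{L};~ M^* = M\},\\
\mathcal{I}(\pi) &:= \{Q;~ Q^2 = I,~ Q^* = Q\}, &
\mathcal{L}(\pi,Q) &:= \{M \in \mathcal{S}(\pi);~ M^* = QMQ\}.
\end{align*}
For $Q \in \mathcal{I}(\pi) \cap \mathcal{L}$, the map \eqref{eq:proj} preserves stationarity, reversibility and trace. Indeed, $\mathcal{S}(\pi)$ contains $Q$ and is stable under adjoints, products and averages, while $(QM^*Q)^* = QMQ$ and $\Tr(QM^*Q) = \Tr(M^*) = \Tr(M)$.

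The edge measure of $M \in \mathcal{L}$ is the probability mass $\mu_M(x,y) := \pi(x)M(x,y)$ on $\Omega := \mathcal{X} \times \mathcal{X}$. It determines $M$. In these terms, the $\pi$-weighted total variation distance is $\TV(M,N) := \norm{\mu_M - \mu_N}_1$, and the $\pi$-weighted KL divergence is
\begin{align}\label{eq:KL}
\KL(M\|N) := \sum_{x,y} \pi(x)M(x,y) \ln \frac{M(x,y)}{N(x,y)}
= \sum_{\Omega} \mu_M \ln \mu_M + \sum_{\Omega} \mu_M \ln \frac{1}{\mu_N},
\end{align}
where terms with $M(x,y) = 0$ are zero and $\ln(1/0) := \infty$. Gibbs' inequality says that $\KL(M\|N) \geq 0$, with equality if and only if $M = N$.

We now check that $M \mapsto QM^*Q$ merely swaps edges in pairs.

\begin{proposition}\label{prop:edge}
For each $Q \in \mathcal{I}(\pi) \cap \mathcal{L}$ there is an involution $\tau$ of $\Omega$ such that $\mu_{QM^*Q} = \mu_M \circ \tau$ for all $M \in \mathcal{S}(\pi)$.
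\end{proposition}

\begin{proof}
For each $x$ choose $\psi(x)$ with $Q(x,\psi(x)) > 0$. For $z \neq x$ we have $0 = Q^2(x,z) \geq Q(x,\psi(x))Q(\psi(x),z)$, so $Q(\psi(x),x) = 1$. Hence $\psi(\psi(x)) = x$, and $Q$ is the permutation matrix of $\psi$. From $Q^* = Q$ we get $\pi \circ \psi = \pi$. Therefore
\begin{align*}
\pi(x)(QM^*Q)(x,y) = \pi(\psi(x))M^*(\psi(x),\psi(y)) = \mu_M(\psi(y),\psi(x)),
\end{align*}
and we take $\tau(x,y) := (\psi(y),\psi(x))$.
\end{proof}

\section{Alternating projections and their limit}\label{sec:main}

Let $Q_0,\ldots,Q_{m-1} \in \mathcal{I}(\pi) \cap \mathcal{L}$, and let $(i_n)_{n \geq 0}$ be a sequence in $\llbracket 0,m-1 \rrbracket$ that takes every value infinitely often. Define
\begin{align}\label{eq:Rn}
R_0 := P, \qquad R_{n+1} := \overline{R_n}(Q_{i_n}), \qquad \mathcal{E} := \bigcap_{i=0}^{m-1} \mathcal{L}(\pi,Q_i).
\end{align}
Theorem 4.1 of \citet{CHW} is the case $P \in \mathcal{L}(\pi)$, $i_n = n \bmod m$ of the following result.

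\begin{theorem}\label{thm:main}
Let $P \in \mathcal{S}(\pi)$, and define $R_n$ and $\mathcal{E}$ by \eqref{eq:Rn}. The function $N \mapsto \KL(P\|N)$ has exactly one minimizer $R_\infty$ on $\mathcal{E}$, and
\begin{align*}
\lim_{n \to \infty} R_n = R_\infty
\end{align*}
entrywise and in total variation. Moreover $\Tr(R_\infty) = \Tr(P)$, and if $P \in \mathcal{L}(\pi)$ then $R_\infty \in \mathcal{L}(\pi) \cap \mathcal{E}$.
\end{theorem}

\begin{proof}
Let $\tau_i$ be the involution that Proposition \ref{prop:edge} attaches to $Q_i$. Call a function $h$ on $\Omega$ \emph{invariant} if $h \circ \tau_i = h$ for all $i$. Then $N \in \mathcal{S}(\pi)$ lies in $\mathcal{E}$ exactly when $\mu_N$ is invariant, and $r_n := \mu_{R_n}$ satisfies
\begin{align}\label{eq:step}
r_{n+1} = \tfrac12 (r_n + r_n \circ \tau_{i_n}).
\end{align}

First, we show that $(R_n)$ converges. Put $\Phi_n := \sum_{e,f \in \Omega} |r_n(e) - r_n(f)|$ and $\tau := \tau_{i_n}$. By \eqref{eq:step}, the pairs $(e,f)$ with $f = \tau e$ contribute nothing to $\Phi_{n+1}$, and contribute $2\norm{r_{n+1} - r_n}_1$ to $\Phi_n$. The other pairs are permuted by $(e,f) \mapsto (\tau e,\tau f)$. Hence the triangle inequality gives
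\begin{align}\label{eq:key}
\Phi_{n+1} \leq \sum_{(e,f):\, f \neq \tau e} \frac{|r_n(e) - r_n(f)| + |r_n(\tau e) - r_n(\tau f)|}{2}
= \Phi_n - 2\norm{r_{n+1} - r_n}_1.
\end{align}
Thus $\sum_n \norm{r_{n+1} - r_n}_1 \leq \Phi_0/2$, and $R_n$ converges, entrywise and in total variation, to some $R$. Stationarity, trace and (when $P$ has it) reversibility are preserved at each step, so they pass to $R$. For each $i$ we have $r_{n+1} \circ \tau_i = r_{n+1}$ for infinitely many $n$. So $\mu_R$ is invariant, and $R \in \mathcal{E}$.

Next, we show that $R$ is the only minimizer. If $h : \Omega \to \mathbb{R}$ is invariant, then $\sum_\Omega (r_n \circ \tau_i) h = \sum_\Omega r_n h$ by the substitution $e \mapsto \tau_i e$. By \eqref{eq:step}, the sum $\sum_\Omega r_n h$ does not depend on $n$, and so
\begin{align}\label{eq:conserve}
\sum_\Omega \mu_P\, h = \sum_\Omega \mu_R\, h.
\end{align}
This extends to invariant $h : \Omega \to [0,\infty]$, with $0 \cdot \infty = 0$, by applying it to $\min\{h,t\}$ and letting $t \to \infty$. For $N \in \mathcal{E}$ we take $h = \ln(1/\mu_N)$, and \eqref{eq:KL} becomes
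\begin{align*}
\KL(P\|N) = c + \KL(R\|N), \qquad c := \sum_\Omega \mu_P \ln \mu_P - \sum_\Omega \mu_R \ln \mu_R.
\end{align*}
The constant $c$ is finite and does not depend on $N$. By Gibbs' inequality, the minimum over $\mathcal{E}$ is attained at $N = R$ and nowhere else.
\end{proof}

\begin{remark}
Taking $N = R_\infty$ gives $c = \KL(P\|R_\infty)$, so the last display is the Pythagorean identity for $\mathcal{E}$. Also $\Phi_0 \leq \sum_{e \neq f}(r_0(e) + r_0(f)) = 2(|\Omega| - 1)$, so in any order of the projections $\sum_n \TV(R_n,R_{n+1}) \leq |\mathcal{X}|^2 - 1$.
\end{remark}

\section{A closed form for $R_\infty$ and an explicit rate of convergence}\label{sec:cons}

In this section we draw two further conclusions from \eqref{eq:key} and \eqref{eq:conserve}. By an orbit we mean an orbit in $\Omega$ of the group generated by $\tau_0,\ldots,\tau_{m-1}$. The first result computes the limit, and in the reversible case it returns the group average studied by \citet{CW25}.

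\begin{corollary}[Closed form of the limit]\label{cor:closed}
In the setting of Theorem \ref{thm:main}, on each orbit $\mu_{R_\infty}$ equals the average of $\mu_P$ over that orbit. If $P \in \mathcal{L}(\pi)$ and $G$ is the group of permutation matrices generated by $Q_0,\ldots,Q_{m-1}$, then
\begin{align}\label{eq:avg}
R_\infty = \frac{1}{|G|} \sum_{U \in G} UPU^{-1}.
\end{align}
\end{corollary}

For example, let $\pi$ be uniform on $\llbracket 1,d \rrbracket$ with $d \geq 2$, let $P$ be symmetric, and let the $Q_i$ be the transpositions $(1\,j)$ for $j \in \llbracket 2,d \rrbracket$. Then $G$ is the full symmetric group. By \eqref{eq:avg}, every diagonal entry of $R_\infty$ is $a := \Tr(P)/d$ and every other entry is $(1-a)/(d-1)$. So the rows of $R_\infty$ all equal $\pi$ if and only if $\Tr(P) = 1$. This recovers the other theorem of \citet[Theorem 5.1]{CHW}.

The second result bounds the error in terms of orbit sizes, whereas \citet[Corollary 4.1]{CHW} do so in terms of angles between subspaces. The argument and the form of the constant follow the analysis of gossiping in \citet{LMMAY}.

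\begin{corollary}[Rate of convergence]\label{cor:rate}
In the setting of Theorem \ref{thm:main}, let $i_n = n \bmod m$, and suppose that every orbit has at most $K$ elements, where $K \geq 2$. For all $n \geq 1$,
\begin{align*}
\TV(R_{mn},R_\infty) \leq 2\left(1 - \frac{4}{K^2}\right)^n.
\end{align*}
\end{corollary}

\section{Proofs of the remaining results}\label{sec:proofs}

\subsection{Proof of Corollary \ref{cor:closed}}

Being invariant, $\mu_{R_\infty}$ is constant on each orbit $O$. Taking $h = \mathbf{1}_O$ in \eqref{eq:conserve} shows that this constant is the average of $\mu_P$ over $O$.

Now let $P \in \mathcal{L}(\pi)$ and put $A(M) := |G|^{-1} \sum_{U \in G} UMU^{-1}$. Since each $R_n$ is reversible and $A(Q_iMQ_i) = A(M)$, we have $A(R_n) = A(P)$ for all $n$, and hence $A(R_\infty) = A(P)$. As $R_\infty \in \mathcal{L}(\pi) \cap \mathcal{E}$ commutes with every $Q_i$, we also have $A(R_\infty) = R_\infty$. \qed

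\subsection{Proof of Corollary \ref{cor:rate}}

Nothing moves on an orbit of size one, so fix an orbit $O$ of size $k \geq 2$. Put $\Phi^O_s := \sum_{e,f \in O} |r_s(e) - r_s(f)|$. The derivation of \eqref{eq:key} is valid with $O$ in place of $\Omega$, and gives
\begin{align*}
\Phi^O_{s+m} \leq \Phi^O_s - 2\ell, \qquad \ell := \sum_{j=s}^{s+m-1} \sum_{e \in O} |r_{j+1}(e) - r_j(e)|.
\end{align*}
For $e \in O$, let $J_e$ be the smallest interval containing $r_s(e),\ldots,r_{s+m}(e)$. The lengths of these intervals sum to at most $\ell$. Each $\tau_i$ is used during these $m$ steps, so $J_e$ meets $J_{\tau_i e}$. As $O$ is an orbit, $\bigcup_{e \in O} J_e$ is therefore a single interval of length at most $\ell$. Each of its points lies strictly between $r_s(e)$ and $r_s(f)$ for at most $k^2/2$ ordered pairs $(e,f) \in O \times O$. Integrating over the interval yields $\Phi^O_s \leq k^2\ell/2$, and hence
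\begin{align*}
\Phi^O_{s+m} \leq \left(1 - \frac{4}{k^2}\right)\Phi^O_s.
\end{align*}
On $O$, the limit $\mu_{R_\infty}$ equals the average of $r_{mn}$ over $O$, since this average does not depend on $n$. Also $\Phi^O_0 \leq 2k\,\mu_P(O)$. Consequently
\begin{align*}
\sum_{e \in O} |r_{mn}(e) - \mu_{R_\infty}(e)| \leq \frac{\Phi^O_{mn}}{k} \leq 2\left(1 - \frac{4}{K^2}\right)^n \mu_P(O).
\end{align*}
Summing over the orbits finishes the proof. \qed

\end{document}
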